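# The Cost in Bits of PROPm Allocations of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much information is needed to allocate $m$ indivisible goods to $n$ agents with additive valuations so that the outcome is proportional up to the maximin good (PROPm). Such allocations are known to exist and to be computable in polynomial time, while for the weaker notion PROP1 a number of bits logarithmic in $m$ suffices for fixed $n$. We show that no such improvement is possible for PROPm, and we determine the exact limit. For every fixed $n\ge2$, the communication needed to make a PROPm allocation public is
$$m\log_2\Big(1+\frac{(n-1)^{n-1}}{n^n}\Big)+o(m)$$
bits. The lower bound holds for randomized protocols and identical two-valued valuations. The matching protocol is deterministic and handles all additive valuations. The cost per good *falls* with the number of agents, roughly as $0.53/n$. In contrast, for $m$ large relative to $n$, we show that the stronger notion PROPavg needs a number of bits per good that tends to at least $1$ as $n$ grows, and that EFx needs $\log_2 n$.

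## 1 Introduction

When indivisible goods are divided among $n$ agents with additive valuations, it may be impossible to give each agent a $1/n$ fraction of her total value. The usual response is to tolerate a shortfall bounded by the value of some good that she did not receive. PROP1 lets her use the best such good [6]. PROPm asks for more: she must point to another agent's bundle in which *every* good would cover her shortfall [1]. We call such a bundle a *witness*.

Baklanov, Garimidi, Gkatzelis, and Schoepflin [2] proved that PROPm allocations always exist and can be found in time polynomial in $n$ and the number of goods $m$. By these two measures, PROPm is as easy as PROP1. For PROP1, however, much more is known: the agents can reach a fair allocation by exchanging only $O(n\log n\log m)$ bits [9]. A direct implementation of the algorithm of [2] begins with a divider announcing a partition of the goods into $n$ bundles, which can take about $m\log_2 n$ bits.

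How far can this be reduced? One might hope for a bound logarithmic in $m$, as for PROP1. One might also fear that each agent needs her own witness, so that most of the allocation has to be spelled out. We show that neither is the case. Up to lower-order terms, the cost of PROPm is the cost of describing *one* witness, however much the agents disagree, and we compute this cost exactly.

## 2 Related Work

PROPm was introduced in [1], together with the stronger notion of average-EFx (a-EFx), and its existence for all $n$ was established in [2]. Kobayashi and Mahara [10] extended both existence and polynomial-time computability to PROPavg, which lies between the two. Li, Sun, and Wang [12] recently separated PROPm from PROPavg in a graph orientation model, where only the former is always achievable. Our separation is in the unconstrained model, where both are.

Plaut and Roughgarden [15] initiated the study of communication in discrete fair division, asking when it is polynomial or exponential in $m$. The work closest to ours is that of Feige [9], whose model we adopt. For additive valuations, he obtains PROP1 with $O(n\log m)$ bits using randomization and $O(n\log n\log m)$ bits deterministically. For the minimum EFx share (MXS), and hence for EFx, he proves a lower bound of $\Omega(m/n)$ bits per agent, that is, $\Omega(m)$ in total. This bound does not transfer to PROPm, which does not imply MXS. In query models, Bu et al. [3] find PROP1 allocations for fixed $n$ with $O(\log m)$ comparisons, and Oh, Procaccia, and Suksompong [13] show that EFx needs $\Omega(m)$ deterministic value queries. We are not aware of an earlier lower bound for PROPm beyond those inherited from PROP1.

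Our proofs borrow several ideas. The hard instances use goods of negligible value, as do the counterexamples in [1]. The protocol hands out inclusion-minimal bundles, in the spirit of the last-diminisher procedure [16] and of the minimal envied sets of [5]. It treats one agent as a chooser, as in [10]. It also uses the fact that disagreement makes it possible to exceed proportionality [7], the rounding of linear programs at a vertex [11], and a weighted form of the random construction of Turán systems [8].

## 3 Our Results

Logarithms are to base 2. For $0<q<1$, let
$$x(q)=q(1-q)^{(1-q)/q},\qquad C(q)=\log\big(1+x(q)\big).$$
The increasing function $C(q)$ is the capacity of the Z-channel, in which a 0 is always received correctly and a 1 is received correctly with probability $q$. We will not need this interpretation. Note that $x(1/n)=(n-1)^{n-1}/n^n$.

**Theorem 1.** *Let $n\ge2$ and $m\ge3n$. Every randomized protocol for PROPm has cost at least $mC(1/n)-O(\log m)$. Every randomized protocol for PROPavg has cost at least $mC(1-1/n)-O(n\log m)$. Both bounds hold even if all agents share one additive valuation with two item values, which can be taken to be $0$ and $1$ or to be both positive.*

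Most of the paper is devoted to showing that the first bound is tight.

**Theorem 2.** *For all $n,m\ge2$, there is a deterministic protocol that finds a PROPm allocation for arbitrary additive valuations at cost at most $mC(1/n)+O(n^4m^{3/4}\log m)$.*

Since $C(1/n)\sim(\log e)/(en)$, the total cost of PROPm is $\Theta(m/n)$ whenever $m\ge n^{21}$. The PROPavg bound, which also applies to a-EFx, instead tends to one bit per good. For EFx, essentially nothing can be saved over naming the owner of each good. This improves the $\Omega(m)$ bound that follows from [9] by a factor of $\log n$.

**Theorem 3.** *Let $m\ge n\ge2$. Every randomized protocol for EFx has cost at least $(m-n)\log n-1$, even if all agents share one additive valuation with positive item values.*

For identical valuations, EFx allocations exist [14], so $\lceil m\log n\rceil$ bits suffice. The table gives the approximate number of bits per good for fixed $n$ as $m\to\infty$.

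| | $n=2$ | $n=3$ | $n=5$ | $n=10$ |
|---|---|---|---|---|
| PROP1 [9] | 0 | 0 | 0 | 0 |
| PROPm (exact rate) | 0.322 | 0.199 | 0.114 | 0.055 |
| PROPavg (lower bound) | 0.322 | 0.470 | 0.618 | 0.763 |
| EFx (lower bound) | 1 | 1.585 | 2.322 | 3.322 |

Our result for PROPm can also be stated without reference to protocols. A *menu* is a set of allocations, fixed before the valuations are known, that contains a fair allocation for every additive instance.

**Corollary 4.** *For fixed $n\ge2$, the smallest PROPm menu has size $\big(1+(n-1)^{n-1}/n^n\big)^{m+o(m)}$. For two agents this is $(5/4)^{m+o(m)}$.*

So no algorithm, however it accesses the valuations, can have a self-contained output format for PROPm that always uses $o(m)$ bits for fixed $n$.

## 4 Preliminaries

There is a set $N$ of $n$ agents and a set $M$ of $m$ goods. Each agent $i$ has a nonnegative additive valuation $v_i$. We write $m_i(S)=\min_{g\in S}v_i(g)$, with $m_i(\emptyset)=0$. An allocation $X=(X_1,\dots,X_n)$ is a partition of $M$. It is **PROPm** if, for every $i$,
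$$v_i(X_i)+\max_{j\ne i}m_i(X_j)\ge v_i(M)/n.$$
It is **PROPavg** if this holds with the maximum replaced by the average over $j\neq i$. It is **EFx** if $v_i(X_i)\ge v_i(X_j\setminus\{g\})$ for all $i,j$ and all $g\in X_j$.

In a **protocol**, each agent knows only her own valuation and writes bits on a public board. The output allocation must be determined by the board and by any public random bits. The **cost** is the worst-case total number of bits written. A randomized protocol must succeed with probability at least $2/3$ on every instance. Local computation is unrestricted.

**Observation 5.** *Suppose that, under some distribution over instances, every fixed allocation is fair with probability at most $\pi$. Then every menu has size at least $1/\pi$, and every randomized protocol has cost at least $\log(1/\pi)-1$.*

The first claim is a union bound. For the second, fix the random bits so that the protocol succeeds with probability at least $2/3$ over the instances. A deterministic protocol of cost $c$ has at most $2^c$ outputs, so $2^c\pi\ge2/3$.

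**Handing out bundles.** Outside Section 5, we normalize $v_i(M)=1$. An agent who values nothing is always satisfied and may act on any normalized valuation. Our protocol serves agents one at a time. At any moment, $k$ agents are *waiting* and a set $R$ of goods remains. For a waiting agent $j$, let $d_j$ be the largest value of $m_j(S)$ over the bundles $S$ handed out so far, or $0$ if there are none. She **accepts** $S$ if $v_j(S)+d_j\ge1/n$, and **rejects** it otherwise. Her **surplus** is
$$\sigma_j=v_j(R)+d_j-k/n.$$
All surpluses start at $0$. An agent who receives a bundle that she accepts is PROPm-satisfied in the final allocation. The last agent accepts all remaining goods if her surplus is nonnegative.

For example, let two agents both value four goods at $0.3,0.3,0.3,0.1$. Handing out the first two goods leaves the other agent with surplus $0.4+0.3-0.5=0.2$. Including the fourth good spoils the witness, and her surplus becomes $0.3+0.1-0.5=-0.1$.

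**Pruning.** Let $S$ be a public set accepted by some member of a group of waiting agents, and declare some of its goods *removable*. To **prune** $S$, the members take one turn each. On her turn, an agent removes removable goods one by one, as long as she accepts the resulting set. At the end, some member accepts $S$. Moreover, every member rejects $S\setminus\{g\}$ for every removable $g\in S$, because $S$ only shrinks after her turn. Removing $\rho$ goods costs $O((n+\rho)\log m)$ bits. Unless we say otherwise, all goods are removable.

## 5 Lower Bounds

### 5.1 Proof of Theorem 1

Let $\kappa=1$ for PROPm and $\kappa=n-1$ for PROPavg, and put $q=\kappa/n$ and $x=x(q)\le q$. The terms $\binom mu x^u$ sum to $(1+x)^m$, and the largest has index $u^*=\lfloor(m+1)x/(1+x)\rfloor$. Let
$$s=\lfloor u^*/\kappa\rfloor,\qquad u=\kappa s,\qquad t=ns+\kappa.$$
Each term is at most $m$ times the previous one, so
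$$\binom mu x^u\ \ge\ \frac{(1+x)^m}{(m+1)\,m^{\kappa-1}}.\tag{1}$$

We have $\frac{x}{q(1+x)}\le\frac23$. For $\kappa=1$, this is because $x/q=(1-1/n)^{n-1}\le1/2$. For $\kappa=n-1$, it is because $x\le q$ and $q\ge1/2$. Hence $t\le\frac23(m+1)+n-1\le m$.

Fix any $0\le\eta<1/(n^2m)$, and draw a uniformly random set $T$ of $t$ goods. Every agent values the goods in $T$ at $1$ and all others at $\eta$. The proportional share is at least $s+\kappa/n$. Call a bundle *clean* if it is a nonempty subset of $T$. Then $m_i(S)=1$ for clean $S$, and $m_i(S)\le\eta$ otherwise.

In any allocation, some agent $i$ holds at most $s$ goods of $T$, so her value is at most $s+(m-1)\eta$. If the allocation is PROPm, some other bundle is clean, since $s+m\eta<s+1/n$. If it is PROPavg, all $n-1$ other bundles are clean, since
$$s+m\eta+\frac{n-2}{n-1}<s+\frac{n-1}{n}.$$
In either case, the owner of a clean bundle falls short of her share by at most $1$, so the bundle has at least $s$ goods.

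A fixed allocation therefore determines $n$ sets, namely its bundles for PROPm and their complements for PROPavg. It can be fair only if one of these sets has at least $u$ goods and lies inside $T$. This has probability at most $n\binom tu/\binom mu$. Since $\binom tu q^u(1-q)^{t-u}\le1$ and $t-u=(n-\kappa)s+\kappa$, we have
$$\binom tu\le x^{-u}(1-q)^{-\kappa}\le n^\kappa x^{-u}.$$
By (1), the allocation is fair with probability at most $n^{\kappa+1}m^{\kappa-1}(m+1)(1+x)^{-m}$. Observation 5 completes the proof. ∎

### 5.2 Proof of Theorem 3

Fix $n$ goods $a_1,\dots,a_n$, called anchors. Consider any of the $n^{m-n}$ partitions $(B_1,\dots,B_n)$ of $M$ with $a_i\in B_i$. Let $\varepsilon_i=(8m)^{-i}$. Give each good of $B_i\setminus\{a_i\}$ the value $\varepsilon_i$, and give $a_i$ the value that makes $v(B_i)=1+\varepsilon_i/2$. We claim that every EFx allocation has exactly the bundles $B_1,\dots,B_n$. Then each allocation is EFx for at most one of these instances, and Observation 5 applies.

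Each anchor is worth at least $7/8$, and all other goods together are worth at most $1/8$. So each bundle of an EFx allocation contains exactly one anchor. Write $X_i$ for the bundle containing $a_i$. Let $i<n$, and suppose inductively that $X_j=B_j$ for all $j<i$.

The non-anchor goods of $B_{i+1}\cup\dots\cup B_n$ are worth at most $\varepsilon_i/8$ in total. For $j>i$, the anchor $a_j$ is worth at least $1-\varepsilon_i/8$, and together with all these goods it is worth at most $1+\varepsilon_i/8$. If some $g\in B_i$ lies in $X_j$ with $j>i$, then
$$v(X_i)\le1-\varepsilon_i/2+\varepsilon_i/8<1-\varepsilon_i/8\le v(X_j\setminus\{g\}),$$
which violates EFx. So $B_i\subseteq X_i$. If $X_i$ contains a further good $g$, then
$$v(X_i\setminus\{g\})\ge1+\varepsilon_i/2>1+\varepsilon_i/8\ge v(X_{i+1}),$$
which again violates EFx. Thus $X_i=B_i$ for all $i<n$, and hence also for $i=n$. ∎

## 6 PROPm Protocol

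The lower bound charges for a single witness, so the protocol can afford only one expensive message. In that message, one agent proposes a *pool* of goods. If another agent finds many of them nearly worthless, the two can trade, and the gain from trade makes further witnesses unnecessary. Otherwise, the agents carve one bundle out of the pool and a small public set. For each agent who took part and is still waiting, this bundle either is a good witness or leaves her a sizable surplus. All later bundles are then intervals of goods with few exceptions.

We use the parameters
$$L=\lceil2nm^{3/4}\rceil,\quad \beta=\frac1L,\quad \delta=\frac Lm,\quad \theta=\frac{\delta}{2nm},\quad h=\Big\lfloor\frac\beta\theta\Big\rfloor+1,\quad H=6nL,\quad \Delta=4H.$$
We may list about $L$ goods explicitly, up to factors polynomial in $n$. For an ordered set $V$, we write $V[\ell]$ for its first $\ell$ goods. Whenever only one agent is left waiting, she takes all remaining goods and the protocol ends.

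### Stage 1: serving agents who need few goods

Let $r$ denote the number of bundles handed out so far. As long as some waiting agent accepts a set of at most $(r+1)\Delta$ remaining goods, she announces it. The waiting agents prune it, and it is given to one who accepts it.

Suppose this stops with at least two agents waiting. From now on, $r$ is the number of bundles handed out in this stage, and $B$ is the set of agents waiting at its end. Each agent of $B$ announces her $L$ most valuable remaining goods. Let $E$ be the union of these sets, and let $W$ be the set of all other remaining goods. Then $|E|\le nL$, and
$$v_j(g)\le\beta\qquad\text{for all }j\in B,\ g\in W.\tag{2}$$
If every $j\in B$ has $\sigma_j\ge n\beta$, the protocol skips to Stage 4.

### Stage 2: the proposer announces a pool

Choose a *proposer* $p\in B$ with $\sigma_p<n\beta$. She announces her $r\Delta+3H$ most valuable goods of $W$. Let $P_1$ consist of the best $2H$ of them, and $P_2$ of the other $r\Delta+H$.

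If $r\ge1$, let $P_0=\emptyset$. If $r=0$, she considers the set
$$T=\{g\in W\setminus(P_1\cup P_2):v_p(g)\ge\delta/m\}$$
and announces some $P_0\subseteq T$ with $v_p(P_0)\ge v_p(T)/n$. This is the expensive message, and Lemma 13 shows how to send it. The pool is $P_0\cup P_1\cup P_2$.

*Objections.* Each $j\in B$ lists the pool goods that she values below $\theta$, stopping if she reaches $L$ goods. Call her list $Z_j$. If the proposer reports that $v_p(Z_j)\ge\delta^2$ for some $j$, the protocol finishes by calling Trade$(Z_j)$, described below. Otherwise, all listed goods are deleted from the pool.

*The reserve.* Each $j\in B$ in turn takes out of the pool the $nh$ goods that she values least. Call this set $F_j$, and let $\varphi_j=\max_{g\in F_j}v_j(g)$. The reserve $F=\bigcup_jF_j$ is split into $n$ *packets*, each containing $h$ goods from every $F_j$. Let $Q$ be what is left of the pool, ordered so that the goods of $P_2$ come last.

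### Stage 3: building the witness

If $r=0$, let $Y=E$. If $r\ge1$, let $Y$ be the last bundle handed out in Stage 1, and *undo* that round. Its goods become available again, all values $d_j$ and $\sigma_j$ revert, and its recipient waits again. We call her the *chooser*; she is not a member of $B$. To **deliver** a set means to give it to the chooser if there is one who is waiting and accepts it, and otherwise to a waiting agent of $B$ who accepts it.

The agents of $B$ repeat the following two steps.

1. Find the least $\ell\ge0$ such that some agent of $B$ accepts $Y\cup Q[\ell]$. Call $j\in B$ *close* if $v_j(Y\cup Q[\ell])+d_j>1/n-n\beta$.
2. If some close agent $j$ values a good of $Y$ below $\varphi_j$, she deletes all such goods from $Y$, and we return to step 1.

When no such agent exists, the agents of $B$ prune $Y\cup Q[\ell]$, and the result is delivered.

### Stage 4: completing the allocation

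While at least two agents are waiting, take an unused packet $G$. If Stages 2 and 3 were skipped, take $G=F=\emptyset$. Let $U$ be the set of remaining goods outside $W$, and let $V$ list the remaining goods of $W\setminus F$ in index order.

Find the least $\ell\ge0$ such that a waiting agent of $B$ accepts $U\cup G\cup V[\ell]$. The waiting agents of $B$ prune this set. All its goods are removable if $\ell=0$, and only those of $G$ are removable if $\ell\ge1$. The result is delivered.

### The Trade subroutine

Trade$(Z)$ is called in the state reached at the end of Stage 1, with $Z\subseteq W$. Write $\tau_i=1/n-d_i$.

Each agent of $B$ cuts each of $Z$ and $W\setminus Z$, in index order, into at most $L+1$ intervals worth at most $2\beta$ to her. By (2), she can do so by closing an interval as soon as its value reaches $\beta$. Taking all the cuts together divides $W$ into $O(nL)$ nonempty *blocks*. Each agent $i\in B$ announces her values for $E$ and for every block, rounded down to multiples of $\beta/m$. She also announces $\tau_i$, rounded up to a multiple of $\beta$.

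For each choice of an agent of $B$ to receive $E$, consider the following linear program. The blocks are to be divided fractionally among $B$, so that each agent's announced value is at least her announced threshold plus $2n\beta$. The protocol takes a canonical vertex of the first feasible program. Blocks that are not split go to their owners, and split blocks are assigned arbitrarily.

## 7 Correctness of the Protocol

We first record how a surplus changes when someone else is served.

**Lemma 6.** *Suppose $S$ is given to an agent other than the waiting agent $j$, and let primes denote the new values.*

*(a) If $v_j(S)+d_j\le1/n-\lambda$, then $\sigma'_j\ge\sigma_j+\lambda$.*

*(b) If $j$ rejects $S\setminus\{g\}$ for some $g\in S$, then $\sigma'_j\ge\sigma_j+d'_j-v_j(g)$.*

*(c) If $j$ rejects every proper subset of $S$, then $\sigma'_j\ge\sigma_j$.*

*Proof.* By definition,
$$\sigma'_j=\sigma_j+\big(1/n-v_j(S)-d_j\big)+d'_j.\tag{3}$$
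This gives (a) and (b). For (c), if $S\neq\emptyset$, apply (b) to a good of value $m_j(S)\le d'_j$. If $S=\emptyset$, then $\sigma_j'=\sigma_j+1/n$. ∎

By (c), all surpluses are nonnegative throughout Stage 1. If the protocol ends in that stage, its output is PROPm. So assume that it does not. At the end of Stage 1,
$$\text{no agent of }B\text{ accepts a set of at most }(r+1)\Delta\text{ remaining goods.}\tag{4}$$
Every agent of $B$ accepts $R$, so $m\ge|R|>(r+1)\Delta$, and in particular $\delta<1/(24n)$. Since $\beta/\theta=2n/\delta^2$, we have $h\le3n/\delta^2$. The choice of $L$ now gives
$$\delta^3\ge16n^4\beta,\qquad n\beta\le n^2h\beta\le\delta,\qquad n^2h\le L.\tag{5}$$

**Lemma 7.** *At the end of Stage 1, every $j\in B$ satisfies $v_j(W)>1/n$ and $v_j(E)+d_j\le1/n-\delta$. Moreover, $W$ has more than $r\Delta+3H$ goods, and she values each of her best $r\Delta+3H$ at more than $1/(nm)$.*

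*Proof.* The bound on $|W|$ follows from $|R|>(r+1)\Delta$ and $|E|\le H$. Let $J$ be the set of her best $r\Delta+3H$ goods of $W$. By (4), she rejects $E\cup J$. Since $v_j(R)+d_j\ge2/n$, we get $v_j(W\setminus J)>1/n$. So some good of $W\setminus J$, and hence every good of $J$, is worth more than $1/(nm)$ to her. Thus $v_j(J)\ge3H/(nm)\ge\delta$, which gives the bound on $v_j(E)+d_j$. ∎

In particular, the proposer values every pool good at $\delta/m=2n\theta$ or more. So whenever Trade$(Z)$ is called, the objecting agent $j$ satisfies
$$v_p(Z)\ge\delta^2\qquad\text{and}\qquad v_j(Z)\le v_p(Z)/(2n).\tag{6}$$

### 7.1 Correctness of Trade

**Lemma 8.** *Under (6), one of the linear programs is feasible, and Trade gives every agent of $B$ a bundle that she accepts.*

*Proof.* Let $k=|B|$ and $w_i=v_i(W)\in(1/n,1]$. Nonnegative surplus gives $v_i(E)+w_i\ge\tau_i+(k-1)/n\ge k\tau_i$. Lemma 7 gives $\tau_i-v_i(E)\ge\delta$.

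Let $i^*$ maximize $\tau_i/w_i$ over $B$, and let $f\ge\delta$ be the maximum. Give every agent other than $i^*$ a fraction $f$ of each good in $W$. Give $i^*$ the set $E$ and the remaining fraction $f^*=1-(k-1)f$. Then
$$f^*w_{i^*}=w_{i^*}-(k-1)\tau_{i^*}\ge\tau_{i^*}-v_{i^*}(E)\ge\delta.$$
So every agent $i$ receives value at least $\tau_i$ and holds at least a fraction $\delta$ of each good in $W$.

Now let $z=v_p(Z)\le1$. Agent $j$ passes a fraction $\delta$ of each good in $Z$ to $p$, who gains $\delta z$. Then $p$ gives up a fraction $\delta z$ of each good in $W$, losing at most $\delta z$. Half of this goes to $j$, who gains $\delta zw_j/2\ge\delta z/(2n)\ge\delta v_j(Z)$ and is fully compensated. The other half is shared equally among $B$. By (5) and (6), each agent $i$ now has value at least
$$\tau_i+\frac{\delta z}{2k}\cdot\frac1n\ \ge\ \tau_i+\frac{\delta^3}{2n^2}\ \ge\ \tau_i+8n^2\beta.$$
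These fractions are constant on each block. Rounding the announcements lowers an agent's value by at most $\beta$ and raises her threshold by at most $\beta$. Hence the program for $i^*$ is feasible.

Apart from nonnegativity, each program has one constraint per block and one per agent. A vertex has at most that many positive variables, and every block needs one of them, so at most $k$ blocks are split. Losing these blocks costs an agent at most $2k\beta\le2n\beta$. Her true value is at least her announced value, so she receives at least $\tau_i$. ∎

### 7.2 The witness

Suppose now that Stage 2 is run and Trade is not called. A list of $L$ goods would be worth at least $L\delta/m=\delta^2$ to the proposer. So every list $Z_j$ has fewer than $L$ goods and is complete. At least $H-nL\ge n^2h$ pool goods survive the objections, so the reserve can be formed. For every $j\in B$, we obtain
$$\theta\le v_j(g)\le\beta\ \text{ for }g\in Q\cup F,\qquad v_j(g)\ge\varphi_j\ge\theta\ \text{ for }g\in Q,\qquad v_j(F)\le\delta.\tag{7}$$

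**Lemma 9.** *At the start of the loop in Stage 3, the proposer accepts $Y\cup(Q\setminus P_2)$, and $|Q\cap P_2|\ge|Y|+n^2h$.*

*Proof.* The objections and the reserve remove at most $nL+L$ goods, so $|Q\cap P_2|\ge r\Delta+4nL$. Since $|Y|\le r\Delta+nL$ and $n^2h\le L$, the second claim follows.

The objections cost the proposer at most $n\delta^2\le\delta$, and the reserve costs her at most $\delta$. It therefore suffices to show that $v_p(Y\cup P_0\cup P_1)\ge1/n+2\delta$. By Lemma 7, $v_p(P_1)\ge2H/(nm)=12\delta$.

If $r\ge1$, then handing out $Y$ took her surplus from a nonnegative value to less than $n\beta\le\delta$. Since $d'_p\ge d_p$, equation (3) gives $v_p(Y)\ge1/n-\delta$, which is enough.

If $r=0$, then $Y=E$. We have $v_p(P_2)\le v_p(P_1)/2$, since $P_2$ has half as many goods and none of them is better than a good of $P_1$. The goods outside $E\cup P_1\cup P_2\cup T$ are worth at most $\delta$ to her in total. Hence
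$$v_p(E\cup P_0\cup P_1)\ \ge\ v_p(E)+v_p(P_1)+\frac{1-v_p(E)-\frac32v_p(P_1)-\delta}{n}\ \ge\ \frac1n+\frac{v_p(P_1)}4-\frac\delta2\ \ge\ \frac1n+2\delta.\qquad∎$$

The next lemma shows that pruning barely changes a set once its excess value is small.

**Lemma 10.** *Suppose that some agents of $B$ prune a set $S$, and that they all reject $S\setminus\{g\}$ for some $g\in S\cap W$. Then fewer than $h$ goods of $Q\cup F$ are removed.*

*Proof.* Let $j$ be one of these agents who accepts the pruned set. By (2), $v_j(S)+d_j<1/n+\beta$, so she values the removed goods at less than $\beta$ in total. By (7), fewer than $\beta/\theta<h$ of them lie in $Q\cup F$. ∎

**Lemma 11.** *Stage 3 is well defined, and step 1 is run at most $n+1$ times. After the delivery, every waiting agent has nonnegative surplus, and every waiting $j\in B$ has $\sigma_j\ge n\beta$ or $d_j\ge\varphi_j$.*

*Proof.* The set $Y$ only shrinks, so each agent deletes goods at most once. By Lemma 9, the first value of $\ell$ is at most $|Q\setminus P_2|$.

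Suppose a close agent $j$ deletes $c$ goods. By (7), any $c$ further goods of $Q$ make up her loss. Another $nh$ goods are worth at least $nh\theta>n\beta$ to her and make the set acceptable. So $\ell$ grows by at most $c+nh$. In total it grows by at most the initial size of $Y$ plus $n^2h$, and by Lemma 9 the set $Q$ is never exhausted.

Let $S$ be the delivered set. It is nonempty: by (4) the agents of $B$ reject $\emptyset$, and undoing a round does not increase any $d_j$. All surpluses are nonnegative before the delivery, since the state is one that occurred in Stage 1. They remain so for the agents of $B$ by Lemma 6(c). If the chooser is still waiting, she rejected $S$, and Lemma 6(a) applies with $\lambda=0$.

Finally, consider a waiting $j\in B$. If she was not close in the last iteration, Lemma 6(a) gives her surplus at least $n\beta$. If she was close, she values every good of $Y\cup Q[\ell]\supseteq S$ at $\varphi_j$ or more, so now $d_j\ge\varphi_j$. ∎

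### 7.3 All agents are PROPm-satisfied

**Lemma 12.** *Stage 4 is well defined and keeps all surpluses nonnegative.*

*Proof.* At the start of the stage, every waiting $j\in B$ has $\sigma_j\ge n\beta$, or has $\sigma_j\ge0$ and $d_j\ge\varphi_j$. This holds by Lemma 11, or by the test that skips Stages 2 and 3.

Consider a round that starts with nonnegative surpluses. At least one waiting agent $j$ belongs to $B$. She has $v_j(R)+d_j\ge2/n$ and $v_j(F)\le\delta<1/n$, so she accepts $R\setminus F$. Hence $\ell$ exists. Let $S$ be the delivered set. As before, the surplus of a chooser who keeps waiting does not fall.

If $\ell=0$, no surplus of an agent of $B$ falls, by Lemma 6(c). If $\ell\ge1$, then $S$ contains the last good $g$ of $V[\ell]$, and every waiting $j\in B$ rejects $S\setminus\{g\}$. By Lemma 6(b) and (2), her surplus falls by at most $\beta$. There are fewer than $n$ rounds, so this settles the agents who started with surplus at least $n\beta$.

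Now let $j$ be an agent with $d_j\ge\varphi_j$, still in the case $\ell\ge1$. The packet $G$ contains $h$ goods of $F_j$, so by Lemma 10 some $g'\in F_j\cap G$ survives the pruning. As $g'$ is removable, $j$ rejects $S\setminus\{g'\}$. Since $v_j(g')\le\varphi_j\le d_j$, Lemma 6(b) shows that her surplus does not fall. ∎

In every branch of the protocol, each agent thus receives a bundle that she accepts, and the output is PROPm.

## 8 Communication Cost

We begin with the expensive message. The proposer does not reveal $T$. She only points to a suitable subset of it in a list fixed in advance.

**Lemma 13.** *Let $n,m\ge2$. An agent who privately knows a set $T\subseteq M$ and a nonnegative additive valuation $v$ can announce a set $P\subseteq T$ with $v(P)\ge v(T)/n$ using $mC(1/n)+O(\log(nm))$ bits.*

*Proof.* She first announces $t=|T|$, which we may assume is positive. Let $x=x(1/n)$, $s_0=\lfloor t/n\rfloor$, and $s=\min\{t,s_0+2\}$. Then $s/t\ge1/n+1/m$.

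A uniformly random $s$-subset of $M$ lies in a given $t$-set with probability $\pi=\binom ts/\binom ms$. The number $\binom{ns_0}{s_0}x^{s_0}$ is the largest point probability of the binomial distribution with parameters $ns_0$ and $1/n$, so it is at least $1/(m+1)$. Therefore
$$\frac1\pi\ \le\ m^2\,\frac{\binom m{s_0}}{\binom{ns_0}{s_0}}\ \le\ m^2(m+1)\binom m{s_0}x^{s_0}\ \le\ m^2(m+1)(1+x)^m.$$

Draw a list of $K=\lceil48nm^3/\pi\rceil$ independent uniform $s$-subsets of $M$. Put $\Lambda=K\pi$ and $\varepsilon=1/(2m)$. For a $t$-set $T$ and $g\in T$, let $A_T$ count the entries contained in $T$, and let $A_{T,g}$ count those among them that contain $g$. Their means are $\Lambda$ and $\Lambda s/t$. By Chernoff bounds, each of the events
$$A_T>(1+\varepsilon)\Lambda\qquad\text{and}\qquad A_{T,g}<(1-\varepsilon)\Lambda s/t$$
has probability at most $\exp(-\varepsilon^2\Lambda/(3n))\le e^{-4m}$. There are at most $(m+1)2^m$ such events, so some list avoids them all. Fix such a list in advance for each $t$. For all $T$ and $g\in T$,
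$$\frac{A_{T,g}}{A_T}\ \ge\ \frac{(1-\varepsilon)(1+4\varepsilon)}{(1+\varepsilon)\,n}\ \ge\ \frac1n.$$
So for every $v$, the entries contained in $T$ have average value at least $v(T)/n$. The agent announces the index of the best one, using $\lceil\log K\rceil$ bits. ∎

**Proof of Theorem 2.** Correctness was shown in Section 7. Lemma 13 is used at most once, and only when $m>n$. We bound all other messages.

- Stage 1 has fewer than $n$ rounds, each listing and pruning at most $n\Delta$ goods. Announcing $E$ lists at most $nL$ more.
- Apart from $P_0$, Stage 2 lists $O(n\Delta)$ goods.
- Each of the at most $n+1$ iterations of Stage 3 needs one index and a constant number of bits per agent, in addition to the deletions. At most $n\Delta$ goods of $Y$ are deleted or pruned, and by Lemma 10 fewer than $h$ goods of $Q$ are pruned.
- Each of the fewer than $n$ rounds of Stage 4 needs one index per agent and prunes at most $|U|+|G|=O(n\Delta)$ goods.
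- Trade announces $O(n^2L)$ numbers of $O(\log m)$ bits each.

These messages total $O(n^2\Delta\log m)=O(n^4m^{3/4}\log m)$ bits. ∎

The possible outputs of this protocol form a menu. Together with the proof of Theorem 1 and Observation 5, this proves Corollary 4.

**Running time.** For rational inputs, every step except Lemma 13 takes polynomial time. For fixed $n$, that step can be made efficient as well. Cut $M$ into segments of $b=\lfloor\frac12\log\log m\rfloor$ goods, apply Lemma 13 within each full segment, and announce the part of $T$ in the leftover segment directly. Suitable lists for $b$ goods can be found by exhaustive search over the multiplicities of their entries, in time $2^{O(b2^b)}=m^{o(1)}$. The additional cost is $O((m/b)\log b)=o(m)$ bits. So for fixed $n$, the optimal rate $C(1/n)$ is attained in polynomial time.

## 9 Conclusion

For a fixed number of additive agents, we determined the leading term of the communication cost of PROPm. It is linear in the number of goods, unlike that of PROP1, and its coefficient shrinks as agents are added, unlike those of PROPavg and EFx. Two questions remain open. We proved only a lower bound for PROPavg, and we do not know whether $C(1-1/n)$ is its exact rate for $n\ge3$. Also, the error term in Theorem 2 is of lower order only when $m$ is much larger than $n$, so the cost of PROPm for comparable $m$ and $n$ is still to be determined.

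## References

[1] A. Baklanov, P. Garimidi, V. Gkatzelis, and D. Schoepflin. Achieving proportionality up to the maximin item with indivisible goods. *AAAI*, 2021.

[2] A. Baklanov, P. Garimidi, V. Gkatzelis, and D. Schoepflin. PROPm allocations of indivisible goods to multiple agents. *IJCAI*, 2021. arXiv:2105.11348.

[3] X. Bu, Z. Li, S. Liu, J. Song, and B. Tao. Logarithmic comparison-based query complexity for fair division of indivisible goods. arXiv:2404.18133, 2024.

[4] I. Caragiannis, J. Garg, N. Rathi, E. Sharma, and G. Varricchio. New fairness concepts for allocating indivisible items. arXiv:2206.01710, 2022. (Source of the MXS notion.)

[5] B. R. Chaudhury, T. Kavitha, K. Mehlhorn, and A. Sgouritsa. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing*, 2021.

[6] V. Conitzer, R. Freeman, and N. Shah. Fair public decision making. *EC*, 2017.

[7] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 1961.

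[8] P. Erdős and J. Spencer. *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[9] U. Feige. Low communication protocols for fair allocation of indivisible goods. *EC*, 2025.

[10] Y. Kobayashi and R. Mahara. Proportional allocation of indivisible goods up to the least valued good on average. *ISAAC*, 2022. arXiv:2205.00236.

[11] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 1990.

[12] B. Li, A. Sun, and R. Wang. Settling PROPm and PROPavg in graphical resource allocation. arXiv:2610.10336, 2026.

[13] H. Oh, A. D. Procaccia, and W. Suksompong. Fairly allocating many goods with few queries. *SIAM Journal on Discrete Mathematics*, 2021.

[14] B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics*, 2020.

[15] B. Plaut and T. Roughgarden. Communication complexity of discrete fair division. *SIAM Journal on Computing*, 2020.

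[16] H. Steinhaus. The problem of fair division. *Econometrica*, 1948.
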